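\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Crit}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\wid}{wd}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Cl}{Cl}

\title{The Inverse Problem for Critical Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
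\maketitle

\begin{abstract}
The \emph{critical curves} or \emph{critical surfaces} of a linear delay-differential equation (DDE) with $m\ge2$ delays consist of the delays for which there is a nonzero imaginary eigenvalue. We ask whether they determine the DDE when the imaginary eigenvalues themselves are not known. DDEs with a delay-independent imaginary pair are excluded throughout.

If two DDEs share a piece of critical surface, then their frequencies on it have a constant rational ratio, unless the piece lies in a hyperplane with an integer normal. We deduce that any piece of a critical surface of a generic $n$-dimensional DDE, however small, determines its characteristic function among all DDEs of dimension at most $n$. The genericity condition is explicit, and mainly concerns the determinant of the quadratic eigenvalue problem which parameterizes the surface.

We also find the exact number of points needed for a generic DDE. Almost every choice of $mn^2+2$ points on the piece determines the characteristic function, whereas almost every choice of $mn^2+1$ points leaves infinitely many possibilities. There are corresponding results when the ranks of the delay matrices are restricted.
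\end{abstract}

\section{Introduction}

Time lags in a feedback loop are often modelled with \emph{delay-differential equations} (DDEs), and the analysis of such a model is commonly summarized in a chart showing for which delays it is stable. We study how much information the chart contains. We consider
\begin{equation}\label{eq:dde}
 \dot x(t)=A_0x(t)+\sum_{k=1}^mA_kx(t-h_k),
\end{equation}
where $A_k\in\RR^{n\times n}$, $h\in\RR_+^m=(0,\infty)^m$ and, unless stated otherwise, $m\ge2$. The delays are variables, and we identify the DDE with $A=(A_0,\ldots,A_m)$. Let
\[
 A(z)=A_0+\sum_{k=1}^mz_kA_k,\qquad p_A(s,z)=\det\bigl(sI-A(z)\bigr).
\]
The \emph{eigenvalues} of \eqref{eq:dde} are the zeros of the \emph{characteristic function} $p_A(s,e^{-sh})$. Exponentials, powers and products of vectors are taken componentwise. Thus $p_A$ describes the spectrum for all delays at once.

The \emph{stability region} is the set of $h$ for which all eigenvalues have negative real part. Its boundary in $\RR_+^m$ is contained in the set of \emph{critical delays},
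\[
 \Crit(A)=\{h\in\RR_+^m:\ p_A(i\omega,e^{-i\omega h})=0\text{ for some }\omega>0\},
\]
see \cite{MN}. We refer to $\omega$ as the \emph{frequency}. We call $A$ \emph{degenerate} if there is an $\omega>0$ with $p_A(i\omega,z)=0$ for all $z$. In that case every $h$ is critical and none is stable.

Jarlebring \cite{J} parameterizes $\Crit(A)$ by a quadratic eigenvalue problem of size $n^2$. Up to a power of the eigenvalue $z_m$, its determinant is
\begin{equation}\label{eq:F}
 F_A(z)=\det\bigl(I\otimes A(z)+A(z^{-1})\otimes I\bigr).
\end{equation}
One finds the zeros $z=e^{-i\varphi}$ of $F_A$, computes $\omega$, and plots $h=\varphi/\omega$. Neither $\varphi$ nor $\omega$ is visible in the plot. Our question is whether the procedure can nevertheless be reversed: \emph{does a piece of a critical surface determine the DDE?}

In Section~\ref{sec:freq} we show that a piece of critical surface of a nondegenerate DDE determines the frequency up to a constant rational factor, unless it lies in a hyperplane with an integer normal. In Section~\ref{sec:unique} we show that it determines $p_A$ among the nondegenerate DDEs whose dimension and delay ranks are no larger, provided that $A$ is \emph{regular}. The main requirement for regularity is that $F_A$ is irreducible. Section~\ref{sec:generic} shows that regularity is generic for every dimension and all nonzero ranks of $A_1,\ldots,A_m$. In Section~\ref{sec:finite} we determine how many randomly chosen critical delays are needed for a generic DDE. Without rank restrictions the number is $mn^2+2$. In that setting even the matrices are generically determined, up to similarity and transposition, unless $(m,n)=(2,3)$; see Section~\ref{sec:matrices}.

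The literature on critical delays deals with the direct problem. The geometry of the curves for two delays is described by Hale and Huang \cite{HH}, Gu, Niculescu and Chen \cite{GNC} and Sipahi and Olgac \cite{SO}. Kronecker products as in \eqref{eq:F} are also used by Chen, Gu and Nett \cite{CGN} and by Ergenc, Olgac and Fazelinia \cite{EOF}. Jarlebring and Hochstenbach \cite{JH} derive these methods by treating the characteristic equation and its conjugate as two algebraic equations, and we adopt that point of view. See \cite{Tour} for a survey and \cite{GT} for a recent numerical method.

The inverse results known to us start from other data. Identifiability from observed solutions is studied by Verduyn Lunel \cite{VL} and by Orlov et al.\ \cite{OBRD}. Buono and LeBlanc \cite{BL} construct DDEs with prescribed imaginary eigenvalues. Closest in spirit is the practice in machining of fitting a model to measured stability information, such as characteristic multipliers \cite{MY} or stability limits together with chatter frequencies \cite{OBO}. We know of no earlier uniqueness theorem in which the data are the critical delays alone.

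We borrow three tools. The first is Ax's theorem on the transcendence of exponentials \cite{Ax}. The second is the dimension count by which Sontag \cite{So} bounds the number of experiments needed to identify parameters; examples where periodicity makes an extra experiment necessary appear in \cite{Exp}. The third is the theorem of Reichstein and Vistoli \cite{RV} that the polynomials $p_A$ form a family of dimension $mn^2+1$.

\section{Results}

We first explain the difficulties for a scalar equation. We then prove a theorem about all nondegenerate DDEs, and apply it to regular ones.

\subsection{Motivation}\label{sec:motivation}

For $n=1$ and $m=2$, the point $h$ is critical with frequency $\omega$ when
\[
 a_0+a_1\cos(\omega h_1)+a_2\cos(\omega h_2)=0,\qquad
 \omega+a_1\sin(\omega h_1)+a_2\sin(\omega h_2)=0 .
\]
If $\omega$ is known, these equations are linear in the coefficients. If it is not, we have to rule out that a second DDE traces the same curve with an unrelated frequency $\nu$. This can happen.

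\begin{exmp}[Straight lines]\label{ex:lines}
For every $\nu\in(0,2)$, the equation
\[
 \dot x(t)=\nu\cot\frac{\pi\nu}2\;x(t)-\frac{\nu}{\sin(\pi\nu/2)}\;x(t-h_1)
\]
has the eigenvalue $i\nu$ on the line $h_1=\pi/2$ in the $(h_1,h_2)$-plane. Vertical critical lines also occur in the singular case discussed in \cite{J}.
\end{exmp}

Along a common arc, each of the pairs $e^{-i\omega h}$ and $e^{-i\nu h}$ satisfies an algebraic equation, and the exponents are proportional. We will see that these are too many algebraic relations, unless the arc is straight or $\nu/\omega$ is rational. The rational ratios are then excluded by comparing degrees.

A second difficulty appears with finitely many points. Each point gives two equations and one new unknown, so one might expect three points to leave finitely many candidates for $(a_0,a_1,a_2)$. In fact they leave infinitely many, because a much faster DDE can have nearly the same phases modulo $2\pi$ at the three points. A fourth point removes all of these.

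\subsection{The frequency on a critical surface}\label{sec:freq}

A \emph{patch} of $A$ is a pair $(h,\omega)$ of real-analytic maps on a connected open set $U\subset\RR^{m-1}$, where $h:U\to\RR_+^m$ is an immersion, $\omega>0$ and $p_A(i\omega,e^{-i\omega h})=0$. We say that $f(s,z)$ vanishes on the patch if $f(i\omega,e^{-i\omega h})=0$ on $U$. Put $f^*(s,z)=f(-s,z^{-1})$. If $f$ has real coefficients, then $f^*=\bar f$ on the patch.

The \emph{width} $\wid_kf$ of a nonzero Laurent polynomial is the difference between its largest and smallest exponents of $z_k$. Widths add under multiplication. Suppose that the polynomials $f,g$ have degrees $n',n''$ in $s$ and at most $r',r''$ in $z_k$. The Sylvester determinant shows that
\begin{equation}\label{eq:syl}
 \wid_k\Res_s(f,g)\le n'r''+n''r',\qquad \wid_k\Res_s(f,g^*)\le n'r''+n''r',
\end{equation}
whenever the resultant is nonzero. Note that $p_A$ has degree at most $\rank A_k$ in $z_k$.

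All fields of functions below lie in the quotient field of the complex-valued real-analytic functions on $U$. Transcendence degrees are over $\CC$, and the \emph{rank} of a map on $U$ is the maximal rank of its Jacobian. A \emph{relation} of $f=(f_1,\ldots,f_q)$ is a vector $a\in\ZZ^q$ such that $a\cdot f$ is constant. If the relations form a lattice of rank $\ell$, then Ax's theorem \cite[Theorem~3]{Ax}, applied to $q-\ell$ components without nonzero relations, gives
\begin{equation}\label{eq:ax}
 \td\CC(f,e^f)\ge q-\ell+\rank f .
\end{equation}

\begin{lem}\label{lem:basic}
Let $(h,\omega)$ be a patch of a nondegenerate DDE $A$ of dimension $n$. Put $\xi=-i\omega h$, $z=e^\xi$ and $K=\CC(\omega,z)$.
\begin{enumerate}
\item[(a)] There is a Laurent polynomial $G(z)\ne0$ which vanishes on the patch and has $\wid_kG\le2n\rank A_k$ for all $k$.
\item[(b)] $\rank\xi=\td\CC(z)=\td K=m-1$.
\item[(c)] If $\xi$ has no nonzero relation, then $\xi_1,\ldots,\xi_m$ are algebraically independent over $K$, and so are $h_1,\ldots,h_m$.
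\end{enumerate}
\end{lem}

\begin{proof}
(a) Some real irreducible factor $q$ of $p_A$, monic in $s$, vanishes on the patch. Then so do $q^*$ and $G=\Res_s(q,q^*)$. If $G=0$, then $q^*=\pm q$. The coefficients of the powers of $s$ in $q$ are then polynomials both in $z$ and in $z^{-1}$, hence constants, and $A$ is degenerate. So $G\ne0$, and \eqref{eq:syl} bounds its widths.

(b) Since $\omega$ is algebraic over $\CC(z)$, the differential $d\omega$ is a combination of $d\xi_1,\ldots,d\xi_m$. The same then holds for each $dh_k$, so $\rank\xi=m-1$. Functions with independent differentials are algebraically independent, so $\td\CC(z)\ge m-1$. Part (a) gives equality.

(c) By \eqref{eq:ax}, $\td K(\xi)\ge2m-1=\td K+m$. Moreover $K(\xi)=K(h)$.
\end{proof}

We call a patch \emph{flat} if $a\cdot h$ is constant for some nonzero $a\in\ZZ^m$.

\begin{thm}\label{thm:freq}
Let $(h,\omega)$ be a patch of a nondegenerate DDE, and suppose that it is not flat.
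\begin{enumerate}
\item[(i)] If $(h,\nu)$ is a patch of a nondegenerate DDE of any dimension, then $\nu/\omega$ is a rational constant.
\item[(ii)] The set $h(U)$ is not contained in an algebraic hypersurface.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $\xi$ and $K$ be as in Lemma~\ref{lem:basic}. Put
\[
 \rho=\nu/\omega,\qquad \eta=-i\nu h=\rho\xi,\qquad L=\CC(\nu,e^\eta),\qquad E=KL(\xi).
\]
Then $\rho\in KL$ and $\td KL\le2m-2$. Let $\ell$ be the rank of the lattice of relations of $(\xi,\eta)$. By \eqref{eq:ax},
\begin{equation}\label{eq:lower}
 \td E\ge3m-1-\ell .
\end{equation}
Since $\td E\le3m-2$, we have $\ell\ge1$.

\emph{Case 1: one of $\xi$, $\eta$ has no nonzero relation.} By symmetry we may assume it is $\xi$. A basis $(a_j,b_j)$ of the relations of $(\xi,\eta)$ gives equations
\begin{equation}\label{eq:rel}
 (a_j+\rho b_j)\cdot\xi=c_j\in\CC,\qquad j=1,\ldots,\ell .
\end{equation}
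The $b_j$ are linearly independent, because $\xi$ has no nonzero relation. Hence some maximal minor of the vectors $a_j+\rho b_j$ is a polynomial of degree $\ell$ in $\rho$. If $\rho$ is not constant, this minor is nonzero, and \eqref{eq:rel} consists of $\ell$ independent linear equations over $KL$. Then $\td E\le3m-2-\ell$, contradicting \eqref{eq:lower}. So $\rho$ is constant. Lemma~\ref{lem:basic}(c) now gives $a_1+\rho b_1=0$, and $\rho\in\QQ$.

\emph{Case 2: $a\cdot\xi=c$ and $b\cdot\eta=c'$ with nonzero $a,b\in\ZZ^m$.} Since the patch is not flat, $cc'\ne0$ and $\omega$ is not constant. By Lemma~\ref{lem:basic}(b), $\xi(U)$ is Zariski dense in the affine hyperplane $\Pi\subset\CC^m$ given by $a\cdot\xi=c$. Also $\rho=c'/(b\cdot\xi)$. Thus, for every relation $(a',b')$ of $(\xi,\eta)$,
\begin{equation}\label{eq:onPi}
 a'\cdot\xi+c'\,\frac{b'\cdot\xi}{b\cdot\xi}\quad\text{is constant on }\Pi .
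\end{equation}
Suppose that $\rho$ is not a rational constant. We show that $\ell=2$ and $\td E\le3m-4$, which contradicts \eqref{eq:lower}.

If $b\in\QQ a$, then $\rho$ is an irrational constant and \eqref{eq:onPi} gives $a'+\rho b'\in\CC a$. Taking scalar products with the rational vectors orthogonal to $a$, we get $a',b'\in\QQ a$. So $\ell=2$. Both $K$ and $L$ contain the nonconstant function $\omega$, so $\td KL\le2m-3$. Together with $a\cdot\xi=c$ this gives $\td E\le3m-4$.

If $b\notin\QQ a$, then $b\cdot\xi$ is a nonconstant affine function on $\Pi$, and by \eqref{eq:onPi} it divides $b'\cdot\xi$ there. As $\Pi$ spans $\CC^m$, we get $b'\in\QQ b$, and then $a'\in\QQ a$. So $\ell=2$. The linear equations $a\cdot\xi=c$ and $b\cdot\xi=c'/\rho$ over $KL$ are independent, so again $\td E\le3m-4$.

(ii) If $\xi$ has no nonzero relation, use Lemma~\ref{lem:basic}(c). Otherwise $a\cdot\xi=c\ne0$ and $\omega$ is not constant, as above. The relations of $\xi$ have rank one, so $\td K(\xi)\ge2m-2$ by \eqref{eq:ax}. Hence $m-1$ of the $\xi_k$ are algebraically independent over $K$, and $\td\CC(\omega,\xi)=m$. Since $\omega=ic/(a\cdot h)$, this field is $\CC(h)$.
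\end{proof}

The two DDEs in (i) may be the same. Thus two pairs of imaginary eigenvalues of a nondegenerate DDE can persist along a patch which is not flat only if they are in resonance. By (ii), the only algebraic critical curves for two delays are straight lines.

\subsection{Uniqueness of the characteristic function}\label{sec:unique}

If $\lambda_j(z)$ are the eigenvalues of $A(z)$, then
\[
 F_A(z)=\prod_{j,l}\bigl(\lambda_j(z)+\lambda_l(z^{-1})\bigr)=\pm\Res_s(p_A,p_A^*).
\]
Hence $F_A(z^{-1})=F_A(z)$, and the exponents of $z_k$ in $F_A$ lie between $-n\rank A_k$ and $n\rank A_k$. The zero set of $F_A$ is the projection of
\[
 X_A=\{(s,z)\in\CC\times(\CC\setminus\{0\})^m:\ p_A=p_A^*=0\}.
\]

\begin{defn}
The DDE $A$ is \emph{regular} if
\begin{enumerate}
\item[(R1)] $F_A$ is irreducible in $\CC[z_1^{\pm1},\ldots,z_m^{\pm1}]$, and $\wid_kF_A=2n\rank A_k$ for $k=1,\ldots,m$;
\item[(R2)] the monomials $1,z_1,\ldots,z_m$ have nonzero coefficients in $F_A$;
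\item[(R3)] $A_1$ and $A_2$ are not nilpotent.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:reg}
Let $A$ be regular and $r_k=\rank A_k$. Then $p_A$ is irreducible over $\CC$, and $A$ is nondegenerate. Every patch of $A$ has the following properties.
\begin{enumerate}
\item[(a)] The Laurent polynomials in $z$ which vanish on the patch are the multiples of $F_A$, and the patch is Zariski dense in $X_A$.
\item[(b)] $h_1,\ldots,h_m$ are algebraically independent over $K$. In particular, the patch is not flat.
\item[(c)] If a polynomial $q(s,z)$ vanishes on the patch, has degree less than $n$ in $s$, and has degree at most $r_k$ in $z_k$ for some $k$, then $q=0$.
\end{enumerate}
Moreover, $X_A$ contains a sequence on which
\begin{equation}\label{eq:growth}
 \|z\|_\infty\to\infty,\qquad |s|\ge c\|z\|_\infty\quad\text{for a constant }c>0 .
\end{equation}
\end{lem}

\begin{proof}
Write $p=p_A$ and $F=F_A$. By (R2), all $r_k\ge1$. Suppose that $p=p'p''$, where the factors have degrees $n',n''\ge1$ in $s$ and $r',r''$ in $z_1$. By \eqref{eq:syl}, the factors $\Res_s(p',p^*)$ and $\Res_s(p'',p^*)$ of $F$ have widths at most $n'r_1+nr'$ and $n''r_1+nr''$ in $z_1$. These positive bounds add up to at most $2nr_1=\wid_1F$, so both are attained. This contradicts the irreducibility of $F$. Thus $p$ is irreducible. Being real, it has no factor $s-i\omega$ with $\omega>0$.

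(a) The Laurent polynomials vanishing on the patch form a prime ideal. It has height one by Lemma~\ref{lem:basic}(b) and contains $F$, so it is generated by $F$. Every component of $X_A$ has dimension at least $m-1$, and the projection to $\{F=0\}$ has finite fibres, so every component dominates $\{F=0\}$. At a point of this hypersurface with $dF\ne0$, the Sylvester matrix has corank one, so $p$ and $p^*$ have only one common root. Hence $X_A$ is irreducible of dimension $m-1$, and the patch is dense in it.

(b) A nonzero relation $a$ of $\xi$ would make $F$ divide a binomial $z^a-c$. The exponents of $F$ would then lie on a line, contrary to (R2). Now apply Lemma~\ref{lem:basic}(c).

(c) If $q\ne0$, then $\Res_s(p,q)\ne0$ because $p$ is irreducible. By (a) it is divisible by $F$. But by \eqref{eq:syl} its width in $z_k$ is at most $(2n-1)r_k<\wid_kF$.

To prove \eqref{eq:growth}, put $s=\sigma/\varepsilon$ and $z=(1/\varepsilon,\varepsilon/y,1,\ldots,1)$. The functions $\varepsilon^np$ and $\varepsilon^np^*$ are holomorphic in $(\sigma,y,\varepsilon)$ for $y\ne0$. At $\varepsilon=0$ they equal $\det(\sigma I-A_1)$ and $\det(-\sigma I-yA_2)$. If $\lambda$ and $\mu$ are nonzero eigenvalues of $A_1$ and $A_2$, then $(\sigma,y)=(\lambda,-\lambda/\mu)$ is an isolated common zero. It therefore persists for small $\varepsilon$.
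\end{proof}

We say that $A$ and $B$ \emph{share a piece of critical surface} if $\Crit(A)\cap\Crit(B)$ has positive $(m-1)$-dimensional Hausdorff measure. Let $\Crit_R(A)$ be the part of $\Crit(A)$ obtained with $\|h\|\le R$ and $\omega\le R$. It is globally subanalytic, and we use the standard facts on dimension, definable choice and analytic cell decomposition for such sets \cite{DM}. If $A$ and $B$ share a piece of critical surface, then some $\Crit_R(A)\cap\Crit_R(B)$ contains an analytic cell of dimension $m-1$, and on a smaller cell both frequencies can be chosen analytically. So $A$ and $B$ have patches with the same map $h$.

\begin{thm}\label{thm:unique}
Let $A$ be regular of dimension $n$, let $B$ be nondegenerate of dimension $N$, and suppose that they share a piece of critical surface. Then
\[
 N\rank B_k\ge n\rank A_k,\qquad k=1,\ldots,m .
\]
If $N\le n$ and $\rank B_k\le\rank A_k$ for at least one $k\ge1$, then $p_B=p_A$.
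\end{thm}

When $N\le n$, the rank assumption holds automatically if one of $A_1,\ldots,A_m$ is nonsingular.

\begin{proof}
Take patches $(h,\omega)$ of $A$ and $(h,\nu)$ of $B$. By Lemma~\ref{lem:reg}(b) and Theorem~\ref{thm:freq}, $\nu/\omega=\rho=\alpha/\beta$ with coprime positive integers $\alpha,\beta$. Put $\tau=e^{-i\omega h/\beta}$, so that $e^{-i\omega h}=\tau^\beta$ and $e^{-i\nu h}=\tau^\alpha$. Let $\Gamma_j$ be the group of $m$-tuples of $j$th roots of unity.

\emph{A lower bound for $\rho$.} With $\tau$ regarded as a variable, the product
\[
 \prod_{\zeta\in\Gamma_\beta}p_B\bigl(\rho s,(\zeta\tau)^\alpha\bigr)
\]
is a polynomial in $s$ and $z=\tau^\beta$. It vanishes on the patch of $A$, hence on $X_A$. So for each $(s,z)\in X_A$, the number $\rho s$ is an eigenvalue of $B(w)$ for some $w$ with $|w_k|=|z_k|^\rho$. It follows that $|s|\le C(1+\|z\|_\infty^\rho)$ on $X_A$. By \eqref{eq:growth}, $\rho\ge1$.

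\emph{An upper bound for $\rho$.} The Laurent polynomials in $\tau$ which vanish on $\tau(U)$ form a prime ideal of height one. Let $H$ be a generator. The product $\prod_{\zeta\in\Gamma_\beta}H(\zeta\tau)$ is a Laurent polynomial in $\tau^\beta$, and by Lemma~\ref{lem:reg}(a) it is divisible by $F_A(\tau^\beta)$. Hence
\begin{equation}\label{eq:w1}
 \beta^m\wid_kH\ge2\beta n\rank A_k .
\end{equation}

Suppose that $\zeta\in\Gamma_\alpha$ and that $H(\zeta\tau)$ equals $H(\tau)$ up to a unit. Since $H(\tau)$ divides $F_A(\tau^\beta)$, it then also divides $F_A(\zeta^\beta\tau^\beta)$. So $F_A(\zeta^\beta z)$ vanishes on the patch and is a multiple of $F_A(z)$. The two have the same monomials, so the multiplier is constant, and (R2) gives $\zeta^\beta=1$. As $\alpha$ and $\beta$ are coprime, $\zeta=1$.

The $\alpha^m$ irreducible polynomials $H(\zeta\tau)$, $\zeta\in\Gamma_\alpha$, are therefore pairwise coprime. Let $G$ be given by Lemma~\ref{lem:basic}(a) for the patch of $B$. Then $G(\tau^\alpha)$ is divisible by $H$ and invariant under $\Gamma_\alpha$, so it is divisible by all of them. Hence
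\begin{equation}\label{eq:w2}
 \alpha^m\wid_kH\le2\alpha N\rank B_k .
\end{equation}

Combining $\rho\ge1$ with \eqref{eq:w1} and \eqref{eq:w2}, we obtain
\[
 1\le\rho^{m-1}\le\frac{N\rank B_k}{n\rank A_k},\qquad k=1,\ldots,m .
\]
This proves the first statement. Under the further assumptions, $\rho=1$ and $N=n$. Then $p_B-p_A$ vanishes on the patch of $A$, and it is zero by Lemma~\ref{lem:reg}(c).
\end{proof}

\begin{cor}\label{cor:chart}
Let $A$ be regular of dimension $n$. Let $O\subset\RR_+^m$ be an open ball containing a point where $A$ is stable and a point where $A$ has an eigenvalue with positive real part. Let $B$ have dimension at most $n$ and $\rank B_k\le\rank A_k$ for some $k\ge1$. If the stability regions of $A$ and $B$ agree in $O$, then $A$ and $B$ have the same spectrum for all delays.
\end{cor}

\begin{proof}
Both DDEs are stable somewhere, so both are nondegenerate and neither has the eigenvalue $0$. By continuity of the eigenvalues, the boundary in $O$ of the common stability region lies in $\Crit(A)\cap\Crit(B)$. This boundary meets every small translate of the segment between the two given points. Its projection along the segment thus contains an $(m-1)$-dimensional ball, so it has positive measure. Now apply Theorem~\ref{thm:unique}.
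\end{proof}

\subsection{Regularity is generic}\label{sec:generic}

Delay matrices often have low rank, as in the heat equation with pointwise feedback in \cite{J}. For $1\le r_k\le n$, let $\DD(n,r)$ be the set of $n$-dimensional DDEs with $\rank A_k\le r_k$ for $k=1,\ldots,m$. A property is \emph{generic} in $\DD(n,r)$ if it holds outside the zero set of a polynomial which is not identically zero on $\DD(n,r)$. Factoring $A_k=U_kV_k^T$ shows that $\DD(n,r)$ is a polynomial image of a vector space. So finitely many generic properties hold simultaneously on an open dense subset.

\begin{prop}\label{prop:generic}
A generic $A\in\DD(n,r)$ is regular and has $\rank A_k=r_k$ for all $k\ge1$.
\end{prop}

\begin{proof}
Conditions (R2) and (R3) are Zariski open. They hold for $A_0=I$ and $A_k=\diag(I_{r_k},0)$, since the factors of $F_A$ then have nonnegative coefficients and positive constant terms.

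Regard $z^{nr}F_A$ as a form of multidegree $(2nr_1,\ldots,2nr_m)$ on $(\PP^1)^m$. This form is irreducible exactly when $F_A$ is irreducible and $\wid_kF_A=2nr_k$ for all $k$. In that case $\rank A_k=r_k$ and (R1) holds. The reducible forms are a Zariski closed set, so one example is enough.

Write $z'=(z_2,\ldots,z_m)$ and put
\[
 l_j(z')=n+2-j+\sum_{k\ge2:\ r_k\ge j}z_k,\qquad f(s,z')=\prod_{j=1}^n\bigl(s-l_j(z')\bigr).
\]
Let $A(z)$ be $\diag(l_1,\ldots,l_n)$ plus a cyclic shift matrix with the weights $\gamma z_1$ (once), $z_1$ ($r_1-1$ times) and $1$ ($n-r_1$ times). Here $\gamma>0$ is small. Then $A\in\DD(n,r)$ and $p_A=f-\gamma z_1^{r_1}$. Consequently $X_A$ is the unramified covering $\gamma z_1^{r_1}=f$ of the hypersurface
\[
 W=\{(s,z'):\ ff^*=\gamma^2\}.
\]
Since $ff^*$ has finitely many critical values, we may assume that $\gamma^2$ is not one of them.

\emph{Step 1: $W$ is irreducible for small $\gamma$.} Otherwise $(-1)^n(ff^*-\gamma^2)=g_\gamma\tilde g_\gamma$ for a sequence $\gamma\to0$, with both factors monic of positive degree in $s$. They have no common zero, as that would be a critical point of $ff^*$. Their resultant is therefore a monomial in $z'$. Their roots are bounded by $C\max_k(|z_k|+|z_k|^{-1})$, uniformly in $\gamma$. By Cauchy's estimates, the factors lie in a bounded subset of a fixed finite-dimensional space of Laurent polynomials. Passing to a limit, we get $(-1)^nff^*=g_0\tilde g_0$, where $\Res_s(g_0,\tilde g_0)$ is a monomial or zero.

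This factorization splits the $2n$ distinct roots $l_j$, $-l_j^*$ into two nonempty sets, so the resultant is not zero. Any such splitting separates $l_1$ from some $-l_j^*$, or $-l_1^*$ from some $l_j$. The resultant is then divisible by $l_1+l_j^*$ or $l_j+l_1^*$. Neither is a monomial, and we have a contradiction.

\emph{Step 2: $X_A$ is irreducible.} Set $z_3=\cdots=z_m=1$. Then $l_j$ is $c_j+z_2$ or $c_j$, with integers $c_1>\cdots>c_n\ge2$, and $l_1=c_1+z_2$. Let $z_2$ be a root of $l_1+l_1^*=z_2+2c_1+z_2^{-1}$, and let $s=l_1$. The root is simple and irrational. Hence only the first factors of $f$ and $f^*$ vanish at this point, and $(f,f^*)$ are local coordinates there in the $(s,z_2)$-plane. For small $\gamma$, the loop $f=\gamma e^{i\theta}$, $f^*=\gamma e^{-i\theta}$ lies in $W$ and permutes the $r_1$ sheets of $X_A$ cyclically. So $X_A$ is smooth and connected, hence irreducible. It follows that $F_A$ is a unit times a power of an irreducible polynomial.

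\emph{Step 3: the power is one and $\wid_1F_A=2nr_1$.} Set $z'=(1,\ldots,1)$, so that $l_1>\cdots>l_n>0$. The equation $f(s)f(-s)=\gamma^2$ has $2n$ roots $\pm s_j$, with $s_j\to l_j$ as $\gamma\to0$. The values $f(-s_j)$ tend to the distinct nonzero numbers $(-1)^n\prod_q(l_j+l_q)$. The values $f(s_j)=\gamma^2/f(-s_j)$ are then distinct and tend to zero. Thus $F_A(z_1,1,\ldots,1)$ has exactly $2nr_1$ distinct nonzero roots. As $\wid_1F_A\le2nr_1$, both claims follow.

\emph{Step 4: $\wid_kF_A=2nr_k$ for $k\ge2$.} We have $F_A=\pm\prod_\mu p_A(\mu,z)$, where $\mu$ runs over the roots of $f^*=\gamma z_1^{-r_1}$. Let $z_k\to\infty$ with the other variables fixed. The roots $\mu$ converge, and $z_k^{-r_k}p_A(\mu,z)$ tends to the limit of $\pm\prod_{j>r_k}(\mu-l_j)$. If $|z_1|$ is small, the limiting roots are large and this product is nonzero. Hence $F_A$ has degree $nr_k$ in $z_k$, and the claim follows from $F_A(z^{-1})=F_A(z)$.
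\end{proof}

A regular DDE need not have any critical delays. However, the DDEs which are stable for one choice of delays and have an eigenvalue with positive real part for another form a nonempty open subset of $\DD(n,r)$. It contains $A_0=-I$, $A_1=-2\diag(I_{r_1},0)$, $A_2=\cdots=A_m=0$. Every member of this open set has a patch, by the proof of Corollary~\ref{cor:chart}.

\subsection{Finitely many critical delays}\label{sec:finite}

Let $d$ be the dimension of the semialgebraic set $\{p_B:B\in\DD(n,r)\}$. It equals the generic rank of the differential of $B\mapsto p_B$ on the manifold where $\rank B_k=r_k$. Without rank restrictions, that is, when all $r_k=n$,
\[
 d=mn^2+1 .
\]
This is clear for $n=1$, and is \cite[Theorem~1.3]{RV} for $n\ge2$. In general $d\le1+\sum_kr_k(2n-r_k)$, since $p_B$ is invariant under similarity.

\begin{thm}\label{thm:finite}
For generic $A\in\DD(n,r)$, every patch $(h,\omega)$ of $A$ has the following properties.
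\begin{enumerate}
\item[(i)] For almost all $(u_1,\ldots,u_{d+1})\in U^{d+1}$, every nondegenerate $B\in\DD(n,r)$ for which $h(u_1),\ldots,h(u_{d+1})$ are critical has $p_B=p_A$.
\item[(ii)] For almost all $(u_1,\ldots,u_d)\in U^d$, there are infinitely many regular $B\in\DD(n,r)$, with pairwise different $p_B$, for which $h(u_1),\ldots,h(u_d)$ are critical.
\end{enumerate}
Part (i) holds for every regular $A$ with $\rank A_k=r_k$ for all $k\ge1$.
\end{thm}

Part (i) also excludes smaller DDEs with the same rank bounds. Such a DDE can be extended by equations $\dot x_j=-x_j$, and the resulting $p_B$ is reducible while $p_A$ is not.

\begin{proof}
(i) Let $Z_R$ be the set of tuples $(p_B,h^1,\ldots,h^{d+1})$ such that $B\in\DD(n,r)$ is nondegenerate, $\|B\|\le R$, $p_B\ne p_A$, and all $h^j$ lie in $\Crit_R(A)\cap\Crit_R(B)$. This set is globally subanalytic. By Theorem~\ref{thm:unique}, each of these intersections has dimension at most $m-2$. Hence
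\[
 \dim Z_R\le d+(d+1)(m-2)<(d+1)(m-1).
\]
Forgetting $p_B$ does not increase the dimension. Since $h$ is an immersion, the tuples in $U^{d+1}$ whose images occur in $Z_R$ form a null set. Take the union over $R=1,2,\ldots$.

(ii) Write $p=p_A$. By genericity there is an analytic family $A^\theta$ of regular DDEs in $\DD(n,r)$, for $\theta$ near $0\in\RR^d$, with $A^0=A$ and with linearly independent derivatives $q_l=\partial p_{A^\theta}/\partial\theta_l$ at $\theta=0$. We evaluate polynomials on the patch, and put
\[
 D=\sum_{k=1}^mh_kz_k\frac{\partial p}{\partial z_k}.
\]

\emph{Step 1: the functions $\re(\bar q_lD)$ on $U$ are linearly independent.} Suppose that $\re(\bar qD)=0$ on $U$ for a nonzero real combination $q$ of the $q_l$. By Lemma~\ref{lem:reg}(c), neither $q$ nor $\partial p/\partial s$ vanishes identically on the patch. The field $K$ is closed under conjugation, so Lemma~\ref{lem:reg}(b) gives
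\[
 \re\Bigl(\bar q\,z_k\frac{\partial p}{\partial z_k}\Bigr)=0,\qquad k=1,\ldots,m .
\]
Consider $P(\omega,\varphi)=p(i\omega,e^{-i\varphi})$ as a function on $\RR^{m+1}$. The last equations say that $\bar q\,\partial P/\partial\varphi_k$ is real on the patch. Differentiating $P=0$ along the patch, we get $\im(\bar q\,\partial P/\partial\omega)\,d\omega=0$. The frequency is not constant, by Lemma~\ref{lem:reg}(a) and \eqref{eq:growth}. So $\bar q\,\nabla P$ is a real vector on the patch, and $\nabla\bar P$ is a multiple of $\nabla P$ wherever $q\ne0$.

The resultant $F_A$ lies in the ideal generated by $p$ and $p^*$. Its gradient is therefore also a multiple of $\nabla P$ at these points. But $F_A$ does not depend on $\omega$, while $\partial P/\partial\omega$ is nonzero almost everywhere on the patch. So all first derivatives of $F_A$ vanish on the patch, and are divisible by $F_A$. This is impossible for an irreducible polynomial.

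\emph{Step 2: construction of the DDEs.} By Step 1, the analytic function
\[
 \det\bigl[\re(\bar q_lD)(u_j)\bigr]_{l,j=1}^d
\]
is not identically zero on $U^d$, so it is nonzero almost everywhere. Fix a point where it is nonzero, and write $h^j$, $\omega_j$, $z^j$ for the values at $u_j$. Note that $D(u_j)\ne0$. Consider the equations
\begin{equation}\label{eq:ift}
 p_{A^\theta}\bigl(i\omega_j+i\varepsilon\sigma_j,\ z^je^{-i\delta^j-i\sigma_jh^j}\bigr)=0,\qquad j=1,\ldots,d,
\end{equation}
in the unknowns $(\theta,\sigma)\in\RR^{2d}$, with parameters $\varepsilon\in\RR$ and $\delta^j\in\RR^m$. They hold when all unknowns and parameters are zero. The linearization there is
\[
 \sum_l\theta_lq_l(u_j)-i\sigma_jD(u_j)=0,\qquad j=1,\ldots,d .
\]
Multiplying by $\overline{D(u_j)}$ and taking real parts gives $\theta=0$, and then $\sigma=0$. By the implicit function theorem, \eqref{eq:ift} has a solution for small parameters, and it tends to zero with them.

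By Dirichlet's approximation theorem there is a sequence $\kappa\to\infty$ such that $(\kappa-1)\omega_jh^j\equiv\delta^j$ modulo $2\pi\ZZ^m$, with all $\delta^j\to0$. Solve \eqref{eq:ift} with these $\delta^j$ and $\varepsilon=1/\kappa$, and put $B=\kappa A^\theta$. Then $B$ is regular. Since $p_B(\kappa s,z)=\kappa^np_{A^\theta}(s,z)$, each $h^j$ is critical for $B$, with frequency $\kappa\omega_j+\sigma_j$. The spectral radius of $B_1$ is determined by $p_B$ and tends to infinity by (R3). So infinitely many different $p_B$ occur.
\end{proof}

\subsection{Notes on the matrices}\label{sec:matrices}

Simultaneous similarity and simultaneous transposition of the matrices do not change $p_A$. Without rank restrictions, a generic $p_A$ comes from finitely many similarity classes \cite[Theorem~1.3]{RV}. For $(m,n)=(2,3)$ there are $72$ classes over $\CC$, the determinantal representations of a cubic surface \cite{Be}. For $m\ge3$, it is asked in \cite{RV} whether there are always two. We include a proof for all cases other than $(2,3)$. The method, counting divisor classes, is known; see \cite{Be,KM,FM}.

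\begin{prop}\label{prop:matrices}
Let all $r_k=n$ and $(m,n)\ne(2,3)$. If $A$ is generic and $p_B=p_A$, then $B$ is simultaneously similar to $A$ or to $A^T=(A_0^T,\ldots,A_m^T)$.
\end{prop}

\begin{proof}
We may assume $n\ge2$. We work over $\CC$, since real tuples which are similar over $\CC$ are similar over $\RR$. The set of $A$ for which the conclusion fails is constructible. So it is enough to treat $A$ outside a countable union of proper subvarieties.

Let $S\subset\PP^{m+1}$ be the closure of $\{p_A=0\}$. It is singular only where the pencil has corank at least two, which happens in codimension three in $S$. In particular $S$ is normal. We claim that its class group $\Cl(S)$ is $\ZZ^2$. For $m=n=2$, $S$ is a smooth quadric. For $m=2$ and $n\ge4$, the claim is the theorem that a very general determinantal surface has Picard group $\ZZ^2$; see \cite{Lo} and \cite[Corollary~1.10]{LLV}. For $m\ge3$, the pairs consisting of a point of $S$ and a kernel line form a smooth complete intersection of $n$ divisors of type $(1,1)$ in $\PP^{m+1}\times\PP^{n-1}$. Its Picard group is $\ZZ^2$ by the Lefschetz theorem. Its projection to $S$ is an isomorphism outside subsets of codimension at least two, which proves the claim.

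If $p_B=p_A$, the homogenized pencil of $B$ gives an exact sequence
\[
 0\to\mathcal O(-1)^n\to\mathcal O^n\to\mathcal L_B\to0
\]
on $\PP^{m+1}$. The sheaf $\mathcal L_B$ is Cohen--Macaulay of rank one on $S$, so it defines an element of $\Cl(S)$. By uniqueness of minimal free resolutions, this element determines the pencil up to equivalence, and hence $B$ up to similarity.

Restrict to the smooth surface cut out on $S$ by a general $\PP^3$. Its intersection form induces a bilinear form on $\Cl(S)$. The restricted sequence gives $\chi(\mathcal L_B(j))=n(j+1)(j+2)/2$. If $\mathfrak h$ is the hyperplane class, the Riemann--Roch theorem then gives $\mathcal L_B\cdot\mathfrak h=\binom n2$ and $\mathcal L_B^2=\binom n3$. Thus
\[
 \mathcal L_B=\tfrac{n-1}2\,\mathfrak h+e,\qquad e\cdot\mathfrak h=0,\qquad e^2=-\tfrac1{12}n(n^2-1)\ne0 .
\]
The orthogonal complement of $\mathfrak h$ in $\Cl(S)\otimes\QQ$ is a line, so there are at most two possibilities for $e$. They are realized by $A$ and $A^T$, which are not similar because the traces of $A_0A_1A_2$ and $A_2A_1A_0$ differ.
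\end{proof}

\section{Examples}

\begin{exmp}[Scalar equations]\label{ex:scalar}
Let $n=1$, and let $a_0,\ldots,a_m$ all be nonzero. Then
\[
 z_1F_A=a_1z_1^2+gz_1+a_1,\qquad g=2a_0+\sum_{k\ge2}a_k(z_k+z_k^{-1}).
\]
If this quadratic factored, its roots would be Laurent polynomials with product one, hence monomials. Then $g$ would have at most two terms, whereas it has at least three. So every such DDE is regular. Here $d=m+1$, and the proof of Theorem~\ref{thm:finite} applies in full.

For instance, the equation $\dot x(t)=-x(t)-x(t-h_1)-\frac12x(t-h_2)$, whose critical curves are plotted in \cite{J}, is the only scalar DDE through almost any four points on an arc of these curves. Infinitely many scalar DDEs pass through almost any three.
\end{exmp}

\begin{exmp}[Frequency ratio two]
Let
\[
 A(z)=\begin{pmatrix}-1+z_2&2z_1\\-2z_1&-1-z_2\end{pmatrix},\qquad
 B(z)=\begin{pmatrix}-2&1\\4z_2-16z_1&-2\end{pmatrix}.
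\]
Then $p_A=(s+1)^2+4z_1^2-z_2^2$ and $p_B(2s,z^2)=4p_A(s,z)$. For every $h$, the eigenvalues of $B$ are twice those of $A$. The two DDEs have the same stability region and the same critical curves, on which $A$ takes every frequency with $2<\omega^2<4$. Hence the rational factor in Theorem~\ref{thm:freq} does occur, and regularity cannot be omitted from Theorem~\ref{thm:unique}. Here $F_A$ is even in $z_1$, so (R2) fails.
\end{exmp}

\begin{exmp}[Larger dimension]
Let $p=s-a_0-a_1z_1-a_2z_2$ belong to a regular scalar DDE $A$, and define $B$ by
\[
 sI-B(z)=\begin{pmatrix}s+a_0&a_1&a_2\\-1&p+z_1&0\\-1&0&p+z_2\end{pmatrix}.
\]
Expanding the determinant gives $p_B\equiv z_1z_2F_A$ modulo $p$. So every critical delay of $A$ is critical for $B$, with the same frequency, although $p$ does not divide $p_B$. The DDE $B$ is nondegenerate, since $p_B(i\nu,z)$ has degree two in $z$ for every real $\nu$. Without a bound on the dimension, one therefore cannot even conclude that $p_A$ is a factor of $p_B$.
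\end{exmp}

\begin{exmp}[A single delay]
Let $m=1$ and $n\ge2$. For all DDEs near $A_0=-\diag(0,1,\ldots,1)$, $A_1=-\diag(1,0,\ldots,0)$, the critical delays form one progression $(\varphi+2\pi j)/\omega$, $j\ge0$. The two numbers $\varphi$ and $\omega$ depend analytically on $p_A$. The polynomials $p_A$, however, form a family of dimension $n(n+3)/2\ge5$; see \cite[Section~1]{RV}. So on an open set of DDEs, not even the whole set of critical delays determines $p_A$ generically. At least two delays are needed.
\end{exmp}

\section{Conclusions}

A critical surface of a nondegenerate DDE retains the frequency, up to a constant rational factor, wherever it is not flat. For a regular DDE, any piece of it determines the characteristic function among the nondegenerate DDEs of no larger dimension and delay ranks. Regularity is generic, and it can be checked from the determinant of the quadratic eigenvalue problem and the eigenvalues of two of the matrices. For a generic DDE, the number of randomly chosen critical delays needed is exactly one more than the number of parameters in the characteristic function.

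These are uniqueness statements for exact data. Once the frequencies are known, Lemma~\ref{lem:reg}(c) shows that $p_A$ is the unique solution of a linear system. We have not given an algorithm for finding the frequencies, nor studied the sensitivity to errors in the delays.

\end{document}
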